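\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\def\bm{\boldsymbol}
\def\bu{\bm u}
\def\bv{\bm v}
\def\bh{\bm h}
\def\U{\bm U}
\def\W{\bm W}
\def\X{\bm X}
\def\Y{\bm Y}
\def\Z{\bm Z}
\def\A{{\bf A}}
\def\G{{\bf G}}
\def\T{{\bf T}}
\def\bS{{\bf S}}
\def\bms{{\bf \Sigma}}
\def\bmu{\bm \mu}
\def\bth{\bm \theta}
\def\tr{{\rm tr}}
\DeclareMathOperator{\ave}{ave}

\title{\bf A Short Proof of the Error Bound for Spatial Sign based Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the sample spatial-sign covariance matrix of high-dimensional elliptical data, centered at the spatial median. Zhao, Wang and Feng (2024) bounded its spectral norm error by way of a Bahadur representation of the median. We give a shorter proof that needs no such representation. One algebraic identity and one application of Markov's inequality show that centering moves the matrix by $O_p(1/n)$, uniformly in the dimension. The theorem follows with its stated leading term and a smaller remainder, under two inverse moments instead of four, and for every sample size. We also derive the companion bound for the sparse setting at any fixed confidence level.

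{\it Keywords}: Elliptical distribution; High dimensional data; Principal component analysis; Spatial median; Spatial-sign covariance matrix.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes data by the leading eigenvectors of a scatter matrix, so it can only be as reliable as the estimate of that matrix. Under heavy tails the sample covariance matrix is a poor choice. For elliptical data, \cite{locantore1999}, \cite{marden1999} and \cite{visuri2000} worked instead with the directions of the centered observations, whose covariance matrix has the same eigenvectors. In high dimensions, \cite{han2018} analyzed the multivariate Kendall's tau matrix, which needs no center but involves all pairs of observations.

\cite{zhao2024} showed that the cheaper spatial-sign covariance matrix, centered at the spatial median, obeys a comparable bound. The difficulty lies in the estimated center. Their proof first obtains the rate of the median and then expands its estimating equation into a Bahadur representation. It substitutes this representation into an expansion of every sign vector, and bounds the resulting double sum and three remainder terms one at a time.

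Several other authors have studied the effect of centering. The closest work to ours is that of \cite{durre2014}. They proved in fixed dimension that, under symmetry and moment conditions, a root-$n$ consistent center does not alter the limit distribution. We borrow their identity for the outer product of a shifted sign, and their observation that its linear part has mean zero. \cite{minsker2023} gave dimension-free deviation bounds for the median itself and a quadratic growth inequality for its objective. More recently, \citet[Section 6.5]{feng2026} presented an operator norm bound which takes as assumptions both the concentration of the median and the separation of all observations from the center. \cite{yang2026} obtained the rate $\sqrt{\log d/n}$ for tensor data when the condition number is bounded and the dimension $d$ is of smaller order than the sample size $n$.

In this paper, we prove the main theorem of \cite{zhao2024}, their Theorem 2.1, by a more direct route. Firstly, we expand the outer product of a sign rather than the sign, which leaves a single quadratic remainder valid for every shift. Secondly, we factor the error of the median out of the linear term. What multiplies it is an average of independent centered arrays, of Frobenius norm $O_p(n^{-1/2})$ in any dimension. Only the length of the error then matters, so the estimating equation, the Bahadur representation and the double sum all disappear. Thirdly, averages of the same kind bound that length, and one event serves for the whole centering argument.

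Section 2 states the main theorem, Section 3 treats the sparse setting, and Section 4 concludes. The proofs are collected in the Appendix.

{\it Notation}: We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Euclidean norm of the entries of any array. The tensor power $\bu^{\otimes k}$ has entries $u_{j_1}\cdots u_{j_k}$, with $\bu^{\otimes 0}=1$, so that $\|\bu^{\otimes k}\|_F=\|\bu\|_2^k$. For a symmetric matrix ${\bf M}$, $\lambda_j({\bf M})$ is its $j$th largest eigenvalue and $\bu_1({\bf M})$ is a leading unit eigenvector. The restricted norm $\|{\bf M}\|_{2,s}$ is the supremum of $|\bv^T{\bf M}\bv|$ over unit vectors with at most $s$ nonzero entries. We abbreviate $n^{-1}\sum_{i=1}^n$ to $\ave$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

\section{SPCA: Nonsparse Setting}

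Let $\X_1,\ldots,\X_n$ be independent copies of a continuous elliptical vector
$$\X=\bmu+\xi\A\W\in\mathbb R^d .$$
Here $\W$ is uniform on the unit sphere of $\mathbb R^q$, the scalar $\xi>0$ is independent of $\W$, and $\bms=\A\A^T$ has rank $q$. Put $U(\bm x)=\bm x/\|\bm x\|_2$ with $U(\bm 0)=\bm 0$, and let $\U_i=U(\X_i-\bmu)$. The spatial median $\hat\bmu$ is any minimizer of $\bth\mapsto\sum_i\|\X_i-\bth\|_2$. The population, known-center and sample spatial-sign covariance matrices are
$$
\bS=E(\U_1\U_1^T),\qquad \tilde\bS=\ave\U_i\U_i^T,\qquad \hat\bS=\ave U(\X_i-\hat\bmu)U(\X_i-\hat\bmu)^T .
$$
Spatial-sign based PCA (SPCA) estimates $\bu_1(\bms)=\bu_1(\bS)$ by $\bu_1(\hat\bS)$. Since $\tr(\bS)=1$, the effective rank of $\bS$ is $r^*(\bS)=1/\|\bS\|_2$.

With $r_i=\|\X_i-\bmu\|_2$, $\zeta_1=E(r_1^{-1})$ and $\nu_i=(\zeta_1r_i)^{-1}$, the conditions of \cite{zhao2024} are as follows.
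\begin{itemize}
\item[(A1)] $E(\nu_1^k)\le\zeta<\infty$ for $k=1,2,3,4$.
\item[(A2)] $\|\bS\|_2\le1-\psi$ for some $\psi>0$.
\end{itemize}
They state (A2) as a limit superior in $d$, which exempts finitely many dimensions. This makes no difference. Those with $q\ge2$ are covered by decreasing $\psi$. If $q=1$, then $\hat\bmu$ lies on the line carrying the data and equals at most one observation, so $\|\hat\bS-\bS\|_2\le1/n$.

\begin{theorem}\label{th1}
Assume (A1) for $k\le2$ and (A2), and let $\alpha\in(0,1)$. For all $n$ and $d$, with probability larger than $1-\alpha$,
\begin{align}\label{main}
\|\hat\bS-\bS\|_2\le\|\bS\|_2\sqrt{\frac{4(1+r^*(\bS))(\log d+\log(1/\alpha))}{n}}+\frac{C_S}{n},
\end{align}
where $C_S=c\,\zeta^3\alpha^{-3}\psi^{-4}$.
\end{theorem}

Theorem 2.1 of \cite{zhao2024} has the same first term and the remainder $C_Sn^{-(1+\delta)/2}$, for $\delta\in(0,1)$ and sufficiently large $n$. It therefore follows from (\ref{main}), for all $\delta$ at once. In their proof, ``sufficiently large'' requires $n$ to be at least of order $r^*(\bS)\log(d/\alpha)$. Under a condition of that order, the only theorem we quote is the matrix Bernstein inequality, which they also use for $\tilde\bS$. A short comparison with the Gaussian sample covariance matrix then removes the condition.

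Our proof also settles two points that the original one passes over. The variables $\nu_i$ and $\U_i$ are in general dependent, so (A2) does not immediately bound the curvature of the median's objective; Lemma \ref{curv} provides this bound. Moreover, estimates for a fixed direction do not control a supremum over all directions, whereas the Frobenius norms used below do.

\begin{coro}\label{cor1}
In the setting of Theorem \ref{th1}, suppose that $\lambda_1(\bS)>\lambda_2(\bS)$, and let $R_n$ be the right side of (\ref{main}). With probability larger than $1-\alpha$,
$$
|\sin\angle(\bu_1(\hat\bS),\bu_1(\bS))|\le\frac{2R_n}{\lambda_1(\bS)-\lambda_2(\bS)}.
$$
\end{coro}

\section{Sparse SPCA: Sparse Setting}

When the leading eigenvector is sparse, one maximizes $\bv^T\hat\bS\bv$ over sparse unit vectors, and the relevant error is a restricted norm. For $1\le s\le d$, define
$$
L_s=s(3+\log(d/s))+\log(1/\alpha),\qquad K=\sup_{\|\bv\|_2=1}\|\bv^T\U_1\|_{\psi_2},
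$$
where $\|Y\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(E|Y|^k)^{1/k}$. The next result is not needed for Theorem \ref{th1}. We include it to show that the sparse theory can also do without a Bahadur representation.

\begin{theorem}\label{th2}
Assume (A1) and (A2), and let $\alpha\in(0,1)$. There are an absolute constant $C_0$ and a constant $c_0=c_0(\alpha,\zeta,\psi)>0$ such that, if $L_s\le c_0n$, then with probability at least $1-3\alpha$,
$$
\|\hat\bS-\bS\|_{2,s}\le C_0K^2\sqrt{L_s/n}.
$$
Moreover, $K^2\le\min\{1,\lambda_1(\bms)/(q\lambda_q(\bms))\}$.
\end{theorem}

For fixed $\alpha$ and $L_s/n\to0$, this gives both bounds in Theorem 3.1 of \cite{zhao2024}, without their additional term $C_1(nd/s)^{-(1+\delta)/2}$. Their treatment of the center also holds $\alpha$ fixed, and we do not claim that $c_0$ is uniform in $\alpha$.

\section{Conclusion}

Centering at the spatial median costs $O_p(1/n)$ in spectral norm because the first-order effect is a product of two factors of order $n^{-1/2}$. One is the error of the center and the other is an average of odd functions of the data. Their dependence is irrelevant. The same argument therefore applies to any other location estimator whose error is $O_p(\zeta_1^{-1}n^{-1/2})$.

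\appendix
\section{Appendix: Proof of Theorems}

Translating or rescaling the data does not change $\bS$, $\tilde\bS$, $\hat\bS$ or $\nu_i$. We thus take $\bmu=\bm0$ and $\zeta_1=1$, so that $\nu_i=1/r_i$ and $E\nu_i=1$. Note that (A2) forces $d\ge q\ge2$.

\subsection{Some useful lemmas}

The first lemma is a quantitative form of identity (5) in \cite{durre2014}.

\begin{lemma}\label{expand}
Let $\bu$ be a unit vector, $\bh$ any vector, and $\G=U(\bu-\bh)U(\bu-\bh)^T$. Then
$$
\left\|\G-\bu\bu^T+\bu\bh^T+\bh\bu^T-2(\bu^T\bh)\bu\bu^T\right\|_2\le3\|\bh\|_2^2 .
$$
\end{lemma}
{\bf Proof:} Expanding both sides of $\|\bu-\bh\|_2^2\,\G=(\bu-\bh)(\bu-\bh)^T$ shows that the matrix in question equals
$$
(\bh\bh^T-\|\bh\|_2^2\,\G)+2(\bu^T\bh)(\G-\bu\bu^T).
$$
The first bracket is a difference of positive semidefinite matrices of norm at most $\|\bh\|_2^2$, so its norm is at most $\|\bh\|_2^2$. Next, $\|\G-\bu\bu^T\|_2$ is the sine of the angle between $\bu$ and $\bu-\bh$. This is the distance from $\bu$ to the span of $\bu-\bh$, which is at most $\|\bh\|_2$. (If $\bh=\bu$, then $\|\G-\bu\bu^T\|_2=1=\|\bh\|_2$.) \hfill$\Box$

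\medskip
The second lemma is the only place where the centering argument uses more than the symmetry of $\X$ about $\bmu$. The integral for $\bS_{jj}$ in its proof is that of \citet[Proposition 3]{durre2016}.

\begin{lemma}\label{curv}
$\|E(\nu_1\U_1\U_1^T)\|_2\le\|\bS\|_2$.
\end{lemma}
{\bf Proof:} The law of $\xi$ cancels from $\bS$ and from ${\bf H}=E(r_1^{-1}\U_1\U_1^T)/E(r_1^{-1})$. After a rotation we may therefore compute both from $\Z\sim N(\bm0,{\rm diag}(\sigma_1,\ldots,\sigma_d))$, where $\sigma_j=\lambda_j(\bms)$. Both matrices are then diagonal. Put $Q=\|\Z\|_2^2$, and note that $EQ^{-1/2}<\infty$ because $q\ge2$. For $x>0$, a Gaussian integral gives $E(Z_j^2e^{-xQ})=w_j(x)Ee^{-xQ}$ with $w_j(x)=\sigma_j/(1+2x\sigma_j)$. Hence
$$
E(Z_j^2e^{-xQ})=p_j(x)m(x),\qquad\text{where}\quad p_j=\frac{w_j}{\sum_kw_k},\quad m(x)=E(Qe^{-xQ}).
$$
The function $m$ is the density of a positive random variable $\tau$. Integrating the last identity against $dx$ and against $\sqrt x\,dx$ gives
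$$
\bS_{jj}=E\frac{Z_j^2}{Q}=Ep_j(\tau),\qquad {\bf H}_{jj}=\frac{E(Z_j^2Q^{-3/2})}{EQ^{-1/2}}=\frac{E\{\sqrt\tau\,p_j(\tau)\}}{E\sqrt\tau}.
$$
Now $p_j\le p_1$, and $p_1$ is nonincreasing because each $w_k/w_1$ is nondecreasing. An increasing and a nonincreasing function of $\tau$ have nonpositive covariance, so ${\bf H}_{jj}\le Ep_1(\tau)=\bS_{11}$. \hfill$\Box$

\begin{lemma}\label{center}
Assume (A1) for $k\le2$ and (A2). For $\beta\in(0,1)$, put $M=\sqrt{6\zeta/\beta}$ and $N=144M^6/\psi^4$. With probability at least $1-\beta$,
$$
\|\hat\bS-\tilde\bS\|_2\le N/n .
$$
If $n\ge N$, then on the same event $\|\hat\bmu\|_2\le4M/(\psi\sqrt n)$ and $\ave\nu_i\ge1/2$.
\end{lemma}
{\bf Proof:} Since $\|\hat\bS-\tilde\bS\|_2\le1$, we may assume that $n\ge N$. Define
$$
\bar\U=\ave\U_i,\qquad \T_k=\ave\nu_i\U_i^{\otimes k}-E(\nu_1\U_1^{\otimes k}),\quad k=0,1,2,3.
$$
By symmetry, $\U_1$, $\nu_1\U_1$ and $\nu_1\U_1^{\otimes3}$ have mean zero. Adding variances entry by entry,
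$$
E\Big(n\|\bar\U\|_2^2+n\sum_{k=0}^3\|\T_k\|_F^2+\ave\nu_i^2\Big)\le1+4\zeta+\zeta\le6\zeta .
$$
By Markov's inequality, with probability at least $1-\beta$,
\begin{align}\label{event}
\|\bar\U\|_2\le\eta,\qquad\max_k\|\T_k\|_F\le\eta,\qquad\ave\nu_i^2\le M^2,\qquad\text{where }\eta=M/\sqrt n .
\end{align}
In particular $\ave\nu_i\ge1-\eta\ge1/2$. The rest of the proof is deterministic.

We first locate the median by the usual convexity argument. Let $\bv$ be any unit vector and $t=4\eta/\psi$. The vector $\X_i-t\bv$ has length $y\le r_i+t$, and its component along $\U_i$ is $z=r_i-t\U_i^T\bv$. From $2y(y-z)\ge y^2-z^2=t^2\{1-(\U_i^T\bv)^2\}$ and $(r_i+t)^{-1}\ge\nu_i-t\nu_i^2$ we get
$$
\|\X_i-t\bv\|_2-r_i+t\U_i^T\bv\ge\frac{t^2}2\left[\nu_i\{1-(\U_i^T\bv)^2\}-t\nu_i^2\right].
$$
Average over $i$, and use (\ref{event}), Lemma \ref{curv} and (A2):
$$
\ave\|\X_i-t\bv\|_2-\ave\|\X_i\|_2\ge-t\eta+\frac{t^2}2(\psi-2\eta-tM^2)>-t\eta+\frac{t^2\psi}4=0 .
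$$
Here $2\eta+tM^2<6\eta M^2/\psi\le\psi/2$ because $n\ge N$. The convex objective is thus larger on the whole sphere of radius $t$ than at the origin, so $\|\hat\bmu\|_2\le t$.

Now apply Lemma \ref{expand} with $\bu=\U_i$ and $\bh=\nu_i\hat\bmu$, and average over $i$. The terms linear in $\hat\bmu$ become $\T_1\hat\bmu^T$, its transpose, and $-2$ times the contraction of $\T_3$ with $\hat\bmu$. By the Cauchy--Schwarz inequality,
$$
\|\hat\bS-\tilde\bS\|_2\le2t(\|\T_1\|_F+\|\T_3\|_F)+3t^2\ave\nu_i^2\le4t\eta+3t^2M^2\le\frac{64M^4}{\psi^2n}\le\frac Nn .
$$
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

Put $\lambda=\|\bS\|_2\ge1/d$, $L=\log(d/\alpha)$ and $b=\sqrt{\lambda(1+\lambda)L/n}$, so that the first term of (\ref{main}) is $2b$. By Lemma \ref{center} with $\beta=\alpha/4$, it suffices to show that
\begin{align}\label{oracle}
\|\tilde\bS-\bS\|_2\le2b+c\alpha^{-2}n^{-1}\quad\text{with probability at least }1-2\alpha/3 .
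\end{align}

We use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp2012} for both tails. If ${\bf M}_i$ are independent centered symmetric $d\times d$ matrices with $\|{\bf M}_i\|_2\le1$ and $\|\sum_iE{\bf M}_i^2\|_2\le V$, it states that
$$P\Big(\Big\|\sum_i{\bf M}_i\Big\|_2\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2V+2x/3}\Big).$$
For ${\bf M}_i=\U_i\U_i^T-\bS$ we have $E{\bf M}_i^2=\bS-\bS^2$, so we can take $V=n\lambda$. With $\ell=L+\log3$, it follows that with probability at least $1-2\alpha/3$,
\begin{align}\label{bern}
\|\tilde\bS-\bS\|_2\le\sqrt{\frac{2\lambda\ell}n}+\frac{2\ell}{3n}\le1.9\,b+\frac{2L}{3n}+\frac1n .
\end{align}
The second step uses $2\ell/L\le2(1+\log3/\log d)\le1.9^2(1+1/d)$, as one checks for $d=2$, $d=3$ and $d\ge4$. If $n\ge45\,r^*(\bS)L$, then $2L/(3n)\le0.1\,b$ and (\ref{oracle}) follows. This proves the theorem for sufficiently large $n$.

\medskip
{\it Extension to all $n$.} The law of $\tilde\bS$ is unchanged if we take $\U_i=U(\Z_i)$ with independent $\Z_i\sim N(\bm0,\bms)$. We may further suppose that $\bms$ is diagonal, with trace one and largest entry $\sigma_1$ in the first position. With $Q_i=\|\Z_i\|_2^2$,
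$$
\U_i\U_i^T=\Z_i\Z_i^T+(1-Q_i)\U_i\U_i^T .
$$
For Gaussian vectors with $\tr(\bms)=1$, \citet[Theorem 4]{kl2017} give
$$E\|\ave\Z_i\Z_i^T-\bms\|_2\le c(\sqrt{\sigma_1/n}+1/n).$$
The centered average of the terms $(1-Q_i)\U_i\U_i^T$ has mean squared Frobenius norm at most ${\rm Var}(Q_1)/n=2\tr(\bms^2)/n\le2\sigma_1/n$. Also $\sigma_1\le3\lambda$, since
$$
\sigma_1^2\le E(Z_{11}^2/Q_1)\,E(Z_{11}^2Q_1)\le\lambda(\sigma_1+2\sigma_1^2)\le3\lambda\sigma_1 .
$$
Hence $E\|\tilde\bS-\bS\|_2\le c_1(\sqrt{\lambda/n}+1/n)$ for an absolute constant $c_1$. If $L\ge(c_1/\alpha)^2$, Markov's inequality at level $\alpha/2$ gives (\ref{oracle}). If $L<(c_1/\alpha)^2$, then (\ref{bern}) gives it. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor1}}

In the form given by \citet[Corollary 1]{yu2015}, the Davis--Kahan inequality bounds the sine by $2\|\hat\bS-\bS\|_2/\{\lambda_1(\bS)-\lambda_2(\bS)\}$. Now insert (\ref{main}). \hfill$\Box$

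\subsection{Proof of Theorem \ref{th2}}

We use the following standard facts \citep[Section 5.2]{vershynin2012}. If $Y_i$ are independent copies of a centered variable with $\psi_2$ norm at most $\kappa$, then $\|\ave Y_i\|_{\psi_2}\le c\kappa/\sqrt n$ and
$$
P(|Y_1|>x\kappa)\le e^{1-cx^2},\qquad P(|\ave Y_i^2-EY_1^2|>x\kappa^2)\le2e^{-cn\min(x,x^2)} .
$$
The unit sphere of $\mathbb R^s$ has a subset of at most $9^s$ points on which every linear or quadratic form attains at least half of its maximal absolute value. Let $\mathcal N$ be the union of these subsets over all supports of size $s$. Then $|\mathcal N|\le(9ed/s)^s\le\alpha e^{2L_s}$.

Put $\epsilon=\sqrt{L_s/n}$, and let $C$ denote constants depending only on $\alpha,\zeta,\psi$. We have $L_s\ge3+\log d$ and $2K^2\ge\|\bS\|_2\ge1/d$. A small $c_0$ makes $\epsilon$ as small, and $n$ as large, as we need. As in \cite{han2018} and \cite{zhao2024}, a union bound over $\mathcal N$ gives
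\begin{align}\label{sporacle}
\|\tilde\bS-\bS\|_{2,s}\le cK^2\epsilon
\end{align}
with probability at least $1-\alpha$. It remains to show that $\|\hat\bS-\tilde\bS\|_{2,s}\le K^2\epsilon$ outside a further event of probability $2\alpha$. If $d\le n^{1/4}$, then $K^2\epsilon\ge n^{-3/4}/2$, and Lemma \ref{center} with $\beta=\alpha$ suffices.

Suppose that $d>n^{1/4}$, so that $n+2\le e^{4L_s}$. For an $s$-sparse unit vector $\bv$, put $a_i=\bv^T\U_i$. With probability at least $1-\alpha$, for all such $\bv$,
\begin{align}\label{linear}
\max_i|a_i|\le cK\sqrt{L_s},\qquad|\ave a_i|\le cK\epsilon,\qquad|\ave\nu_iI(\nu_i\le\epsilon^{-1/2})a_i|\le cK\epsilon^{1/2}.
\end{align}
Indeed, these are bounds on $n+2$ linear forms in $\bv$, all centered by symmetry. For large $c$, each form exceeds half its bound at a given point of $\mathcal N$ with probability at most $e^{-6L_s}$.

Write $|x|_p=(\ave|x_i|^p)^{1/p}$. By Lemma \ref{center} and Markov's inequality, with probability at least $1-\alpha$ we also have $\|\hat\bmu\|_2\le C/\sqrt n$, $\ave\nu_i\ge1/2$ and $|\nu|_4\le C$. We work on all these events. By (\ref{sporacle}), $|a|_2\le cK$. Then (\ref{linear}) gives $|a|_4\le(|a|_2\max_i|a_i|)^{1/2}\le cKL_s^{1/4}$ and
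$$
|\ave\nu_ia_i|\le cK\epsilon^{1/2}+\epsilon^{1/2}|\nu|_4^2|a|_2\le CK\epsilon^{1/2}.
$$

Put $\gamma=\bv^T\hat\bmu$, $g_i=a_i-\gamma\nu_i$ and $\hat a_i=\bv^TU(\X_i-\hat\bmu)$. Since $\nu_i\|\hat\bmu\|_2\le Cn^{-1/4}\le1/2$, the median is not a data point, and its first-order condition gives $\ave\hat a_i=0$. Also $\hat a_i=g_i/\|\U_i-\nu_i\hat\bmu\|_2$, so $|\hat a_i-g_i|\le2\nu_i\|\hat\bmu\|_2|g_i|$. Therefore
$$
|\hat a-g|_2\le Cn^{-1/2}(KL_s^{1/4}+|\gamma|),\qquad|\gamma|/2\le|\ave(a_i-g_i)|\le cK\epsilon+|\hat a-g|_2 .
$$
For large $n$ these yield $|\gamma|\le CK\epsilon$, and then $|\hat a-g|_2\le CK\epsilon L_s^{-1/4}$ and $|g|_2+|\hat a|_2\le CK$. Finally, $\bv^T(\hat\bS-\tilde\bS)\bv=|\hat a|_2^2-|a|_2^2$ has absolute value at most
$$
|\hat a-g|_2(|\hat a|_2+|g|_2)+2|\gamma|\,|\ave\nu_ia_i|+\gamma^2|\nu|_2^2\le CK^2\epsilon\,(L_s^{-1/4}+\epsilon^{1/2}).
$$
As $L_s\ge\frac14\log n$, this is at most $K^2\epsilon$ when $c_0$ is small.

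For the last assertion, $|\bv^T\U_1|\le1$ gives $K\le1$. Furthermore, $|\bv^TU(\A\W)|\le\lambda_q(\bms)^{-1/2}|\bv^T\A\W|$ and $\|\A^T\bv\|_2^2\le\lambda_1(\bms)$, so it suffices to check that $\|W_1\|_{\psi_2}\le q^{-1/2}$. Moments of order $k\le2$ are covered by $EW_1^2=1/q$. For $k\ge2$ and $\Y\sim N(\bm0,{\bf I}_q)$,
$$q^{k/2}E|W_1|^k\le E\|\Y\|_2^k\,E|W_1|^k=E|Y_1|^k\le k^{k/2}.$$
\hfill$\Box$

\end{document}
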